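# Support Identification Rate of Stochastic ADMM and the Arithmetic of the Penalty Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how often the sparse iterate of ADMM with online proximal gradient (OPG-ADMM) has the wrong support. We consider the regularizer $\|Ax\|_1$ and the parameters for which Qu, Xu and Ong proved an $O(\ln T/T)$ rate. The answer is arithmetic. Take the rows of $A$ that vanish at the solution, and let $r$ be the dimension over $\mathbb Q$ of the span of their singular values. Then the number of wrong supports among the first $T$ iterates is
$$T^{\frac12+\frac1{2r+6}+o(1)},$$
almost surely and in expectation. The lower bound holds for every smooth, nondegenerate problem with rational $A$. The upper bound also requires isotropic noise and a rank condition that almost every matrix satisfies. For the fused Lasso, a flat piece of odd squarefree length $n$ has $r=\varphi(n)$, Euler's totient. Thus a piece of length 15 contains a spurious change point polynomially more often than a piece of length 13 or 17.

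## 1. Introduction

Large learning problems are usually solved by methods that read one sample at a time. They often carry a regularizer whose purpose is to make the solution sparse or piecewise constant. An algorithm should then be judged both by its objective value and by whether its iterates have the intended structure.

For two standard algorithms the second question is well studied. Online Proximal Gradient (OPG) does not in general settle on the correct support (Poon et al., 2018). Regularized Dual Averaging (RDA) finds it with high probability (Lee & Wright, 2012), and a weighted variant finds it in finite time (Duchi & Ruan, 2021). For a structured regularizer $\|Ax\|_1$, the natural method is OPG-ADMM (Ouyang et al., 2013; Suzuki, 2013), which maintains a soft-thresholded copy $y_t$ of $Ax_t$. Qu, Xu & Ong (2016) proved that OPG, a modified RDA and OPG-ADMM share the rate $O(\ln T/T)$ when the expected loss is locally strongly convex. That rate says nothing about the support of $y_t$, and $A$ enters it only through a constant.

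We determine how often this support is wrong, and find that $A$ enters the *exponent*. The multiplier of OPG-ADMM oscillates inside a box, with frequencies equal to singular values of a submatrix of $A$. A false nonzero appears only when the multiplier is pressed against a face of the box. This requires the oscillations to be in phase, so the number of rationally independent frequencies decides the rate. In particular, the exponent can be a nowhere continuous function of $A$.

We end the section with the closest earlier work. Deterministic ADMM identifies the active structure in finitely many steps (Liang et al., 2017; see Díaz et al., 2026, for degenerate problems). Wang & Banerjee (2012) examine the sparsity of an online ADMM experimentally. Zhou et al. (2020) derive a diffusion limit of stochastic ADMM with a smooth regularizer, as the penalty parameter tends to infinity. None of these works counts support errors. The limiting system below is known in mechanics as the randomly forced elasto-plastic oscillator (Ditlevsen, 1986; Bensoussan & Turi, 2008; Bensoussan et al., 2012). Our proof borrows the energy argument of Melan's shakedown theorem (Melan, 1938) and the comparison inequality for reflected paths of Tanaka (1979).

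## 2. Problem setup and notations

We consider
$$\min_{x\in\mathcal X}\ F(x)+\kappa\|Ax\|_1,\qquad F(x)=E_zf(x,z),\quad\kappa>0,$$
with i.i.d. samples $z_1,z_2,\dots$. Let $x^*$ be the solution, $y^*=Ax^*$, $I=\{i:y^*_i=0\}$, and $\Sigma=\mathrm{Cov}\,\nabla f(x^*,z)$. An index set used as a subscript selects rows.

**Assumption 1.**

- $\mathcal X$ is compact and convex, contains $0$, and contains $x^*$ in its interior.
- Each $f(\cdot,z)$ is convex, and on $\mathcal X$ its gradient is bounded by $L$ and $L$-Lipschitz.
- For some $\beta>0$ and all $x\in\mathcal X$, $F(x)-F(x^*)\ge\langle\nabla F(x^*),x-x^*\rangle+\frac\beta2\|x-x^*\|^2$.
- $A_I$ has full row rank. The unique $u^*\in\kappa\,\partial\|\cdot\|_1(y^*)$ with $\nabla F(x^*)+A^\top u^*=0$ satisfies $|u_i^*|<\kappa$ for $i\in I$.

Fix a nonempty *block* $J\subseteq I$, meaning that the rows in $J$ are orthogonal to the rows in $I\setminus J$. One may always take $J=I$. Put $K=A_JA_J^\top$ and write $K^{1/2}=\sum_k\omega_kP_k$, where the $\omega_k>0$ are distinct and the $P_k$ are the eigenprojections. Define
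$$r=\dim_{\mathbb Q}\mathrm{span}_{\mathbb Q}\{\omega_k\}.$$
Let $\nu\in\mathbb R^r$ list a basis of the additive group generated by the $\omega_k$, so that $\omega_k=\langle l_k,\nu\rangle$ with $l_k\in\mathbb Z^r$.

**Assumption 2.**

- (a) For every $\eta>0$ there is $c_\eta>0$ such that $|\langle l,\nu\rangle|\ge c_\eta\|l\|^{-(r-1+\eta)}$ for all nonzero $l\in\mathbb Z^r$.
- (b) For every $i\in J$, the set $\{\omega_k:P_ke_i\ne0\}$ has rank $r$ over $\mathbb Q$.
- (c) $A_J\Sigma A_J^\top=\sigma^2K$ for some $\sigma>0$.

We comment on these conditions in turn.

1. Assumption 1 adds smoothness, an interior solution and the usual nondegeneracy conditions to the setting of Qu et al. (2016).
2. Part (a) holds whenever $A_J$ has algebraic entries. Indeed, Schmidt (1970) proved this inequality for any $r$ real algebraic numbers that are linearly independent over $\mathbb Q$.
3. Parts (a) and (b) are automatic if $r=1$. They also hold, with $r=|J|$, for Lebesgue-almost every $A_J$. Almost every $A_J$ gives eigenvectors without zero entries, and (a) follows from Borel–Cantelli because $\sum_{l\neq0}\|l\|^{-r-\eta}<\infty$.
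4. Part (c) holds for $f(x,z)=\frac12\|x-z\|^2$ when $\mathrm{Cov}\,z=\sigma^2\mathrm{Id}$. It also holds for least squares with orthogonally invariant features and independent noise, if the true parameter $x^\dagger$ satisfies $A_Jx^\dagger=0$. In that case $\Sigma$ is a combination of $\mathrm{Id}$ and $(x^*-x^\dagger)(x^*-x^\dagger)^\top$.

Positive constants $c,C$ depend only on the problem and the algorithm's parameters, and $T$ is large. We write $X\lesssim Y$ for $X\le T^{o(1)}Y$, where the $o(1)$ is deterministic and uniform in all time indices. "With high probability" means with probability $1-O(T^{-10})$.

## 3. OPG-ADMM

We apply update (14) of Qu et al. (2016) to the constraint $Ax-y=0$, with their step sizes and any fixed penalty $\rho>0$. The domain of $y$ is taken large enough to be inactive. In terms of $u_t=-\lambda_t$, $g_t=\nabla f(x_t,z_t)$ and $\alpha_t=2/(\beta t)$, the update reads
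$$\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}\big(x_t-\alpha_t[g_t+A^\top(2u_t-u_{t-1})]\big),\\
u_{t+1}&=\Pi_{\{\|u\|_\infty\le\kappa\}}(u_t+\rho Ax_{t+1}),\\
y_{t+1}&=Ax_{t+1}-(u_{t+1}-u_t)/\rho,
\end{aligned}\tag{1}$$
with $x_1=0$ and $y_1=u_1=u_0=0$. Note that $u_t\in\kappa\,\partial\|\cdot\|_1(y_t)$.

### 3.1. Support Identification Result of OPG-ADMM

Call $t$ an *error* if $(y_t)_J\neq0$, and let $N_T$ be the number of errors up to time $T$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\lim_{T\to\infty}\frac{\ln N_T}{\ln T}=\lim_{T\to\infty}\frac{\ln EN_T}{\ln T}=\frac12+\frac1{2r+6}\qquad\text{almost surely.}$$

The proof also shows that coordinates outside $I$ vanish only finitely often. So for $J=I$, the theorem counts all iterations with a wrong support.

### 3.2. Roadmap of the proof

We work with times $t\asymp T$ and set
$$h=T^{-1/2},\qquad\delta=T^{-1/(r+3)},\qquad\text{so that}\quad h=\delta^{(r+3)/2},\quad T^{\frac12+\frac1{2r+6}}=\frac1{h\sqrt\delta}.$$

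Informally, one iteration advances an oscillator by time $h$. An amplitude that is too large by $\delta$ causes a collision only when $r$ phases align to within $\sqrt\delta$. This takes time $\tau\approx\delta^{-(r-1)/2}$, during which the noise changes the amplitude by $\sqrt{h\tau}$. Our $\delta$ balances these two effects.

This section proves that the excess amplitude is $\lesssim\delta$, and deduces that each error has size $\lesssim h\sqrt\delta$. Section 4 shows that the sizes add up to a constant, which gives the lower bound. Section 5 bounds the time spent in the region where errors can occur.

We start with an a priori bound, based on the usual primal–dual potential (Chambolle & Pock, 2011). Let
$$\Phi_t=\|u_t-u^*\|^2/\rho+2\langle y^*,u^*-u_t\rangle\in[0,C],\qquad V_t=\tfrac{\beta(t-1)}2\|x_t-x^*\|^2+\Phi_{t-1}.$$

**Lemma 1.** *For all $v>0$, $P(\max_{T/2\le t\le5T}V_t>v)\le Ce^{-cv}$.*

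*Proof.* We have $A(x_t-x^*)=(u_t-u_{t-1})/\rho+y_t-y^*$. Also $\langle y_t-y^*,u_t-u^*\rangle\ge0$ and $\langle y_t,u_t-u_{t-1}\rangle\ge0$. Hence
$$2\langle A(x_t-x^*),2u_t-u_{t-1}-u^*\rangle\ge\Phi_t-\Phi_{t-1}.$$
Assumption 1 gives $\langle\nabla F(x_t)-\nabla F(x^*),x_t-x^*\rangle\ge\frac\beta2\|x_t-x^*\|^2$. Expand $\|x_{t+1}-x^*\|^2$, using that the projection is nonexpansive, and divide by $\alpha_t$. This yields
$$V_{t+1}\le V_t-\tfrac\beta2\|x_t-x^*\|^2-2\langle x_t-x^*,g_t-\nabla F(x_t)\rangle+C/t.$$
Take $\vartheta=\beta/(32L^2)$. Hoeffding's lemma and $\frac\beta4\|x_t-x^*\|^2\ge(V_t-C)/(2t)$ give
$$E[e^{\vartheta V_{t+1}}\mid z_1,\dots,z_{t-1}]\le\exp\big(\vartheta(1-\tfrac1{2t})V_t+C/t\big).$$
By Jensen's inequality and induction, $\sup_tEe^{\vartheta V_t}<\infty$. Now apply the maximal inequality, from time $\lceil T/2\rceil$, to the supermartingale $\exp(\vartheta V_t-C\sum_{j<t}1/j)$. □

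Next we exhibit the oscillator. Put $h_t=\sqrt{\rho\alpha_t}$, $s_t=\sum_{j<t}h_j$, and
$$q_t=(u_t-u^*)_J,\qquad v_t=\rho A_Jx_t/h_t,\qquad p_t=\rho(y_t)_J,\qquad w_t=q_t+\mathrm iK^{-1/2}v_t.$$
We regard $\mathbb C^J$ as a real Euclidean space. On the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^r$, define the unitary maps
$$R(\theta)=\sum_ke^{-\mathrm i\langle l_k,\theta\rangle}P_k,\qquad U(s)=R(s\nu)=e^{-\mathrm isK^{1/2}}.$$
The *amplitude* is $a_t=U(-s_t)w_t$. Define its input $Z_t$ by $Z_1=0$ and
$$a_t-a_{t-1}=Z_t-Z_{t-1}-U(-s_t)p_t.\tag{2}$$
Split $Z_t=M_t+B_t$, where
$$M_t=-\mathrm i\sum_{j<t}h_jU(-s_{j+1})\xi_j,\qquad\xi_j=K^{-1/2}A_J\big(\nabla f(x^*,z_j)-\nabla F(x^*)\big).$$
The $\xi_j$ are i.i.d., bounded and centered.

**Lemma 2.** *There is an event $\mathcal G$ of high probability on which, for $T\le t<t'\le5T$,*
$$\|a_t\|^2\le C\ln T,\qquad\|B_{t+1}-B_t\|\le\frac{C\sqrt{1+V_t}}T\le\frac{C\sqrt{\ln T}}T,\qquad\|Z_{t'}-Z_t\|\le C\sqrt{\frac{(t'-t)\ln T}T}.$$

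*Proof.* Let $\mathcal G$ be the event that $V_t\le C\ln T$ on $[T/2,5T]$ and that $M$ obeys the last displayed bound. It has high probability by Lemma 1 and Hoeffding's inequality.

On $\mathcal G$ we have $\|x_t-x^*\|\le Ch\sqrt{V_t}=o(1)$, so $\Pi_{\mathcal X}$ is inactive. For $i\notin I$, $(Ax_t)_i$ stays near $y_i^*\ne0$. Hence $u_{t,i}$ reaches $u^*_i$ within $O(1)$ steps after $T/2$ and remains there. Since $J$ is a block,
$$A_Jx_{t+1}=A_Jx_t-\alpha_t\big[A_J(g_t-\nabla F(x^*))+K(2q_t-q_{t-1})\big].$$
Both $q_t-q_{t-1}$ and $g_t-\nabla f(x^*,z_t)$ are $O(h\sqrt{V_t})$. Moreover $\|v_t\|\le C\sqrt{V_t}$ and $h_t/h_{t+1}=1+O(1/T)$. The last line of (1) says
$$q_t=q_{t-1}+h_tv_t-p_t.\tag{3}$$
Together these facts give
$$w_{t+1}=(\mathrm{Id}-\mathrm ih_tK^{1/2})w_t-\mathrm ih_t\xi_t-p_{t+1}+O(\sqrt{1+V_t}/T).$$
Replacing the first matrix by $U(h_t)$ costs an error of the same order. This proves the bound on $B$, and the other bounds follow. □

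To compute covariances of $M$, we use that for every frequency $\omega$ and $T\le t\le t'\le5T$,
$$\Big|\sum_{t\le j<t'}h_j^2e^{2\mathrm i\omega s_{j+1}}\Big|\le Ch\,\mathrm{dist}_{\mathbb T}(s_t\nu,s_{t'}\nu)+Ch^3(t'-t)\le Ch.\tag{4}$$
Indeed, each term equals $h_j(e^{2\mathrm i\omega s_{j+1}}-e^{2\mathrm i\omega s_j})/(2\mathrm i\omega)+O(h^3)$, and we sum by parts using $|h_{j+1}-h_j|\le Ch^3$.

Arithmetic enters through the filling time of the torus. Such estimates are classical (Bourgain et al., 1998), and we include a short proof.

**Lemma 3.** *Under Assumption 2(a), there is $\tau$ with $\delta^{-(r-1)/2}\le\tau\lesssim\delta^{-(r-1)/2}$ such that every segment $\{\theta+s\nu:0\le s\le\tau\}$ is $\sqrt\delta$-dense in $\mathbb T$. Such a segment spends time at most $2\tau|S^+|$ in a closed set $S$, where $S^+$ is the closed $\sqrt\delta$-neighborhood of $S$ and $|\cdot|$ is normalized Haar measure.*

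*Proof.* Let $\epsilon=\sqrt\delta$, fix $\eta>0$, and try $\tau=\epsilon^{-(r-1+\eta)(1+\eta)-\eta}$. Take smooth probability densities $\phi$ and $\chi$, supported in the unit ball of $\mathbb R^r$ and in $[0,1]$. The function $\phi_\epsilon(\theta)=\sum_l\hat\phi(\epsilon l)e^{\mathrm i\langle l,\theta\rangle}$ is supported within $\epsilon$ of $0\in\mathbb T$, and
$$\int\phi_\epsilon(\theta+\tau s\nu)\chi(s)\,ds=\sum_l\hat\phi(\epsilon l)\,\hat\chi(-\tau\langle l,\nu\rangle)\,e^{\mathrm i\langle l,\theta\rangle}.$$
The term $l=0$ equals 1. If $0<\|l\|\le\epsilon^{-1-\eta}$, then $\tau|\langle l,\nu\rangle|\ge c_\eta\epsilon^{-\eta}$. By the rapid decay of $\hat\chi$ and $\hat\phi$, the terms with $l\ne0$ sum to $o(1)$. So the integral is positive for every $\theta$, which proves density. Let $\eta\to0$ slowly.

For the second claim, the orbit of any $\theta'$ comes within $\epsilon$ of $\theta$ before time $\tau$, and then follows the segment at that distance. Its time in $S^+$ during $[0,2\tau]$ is therefore at least the segment's time in $S$. Average over $\theta'$. □

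If $r=1$, we take $\tau$ to be at least one period. Set $\ell=\lceil\tau/h_{5T}\rceil$, so that $c\delta^2T\le\ell\lesssim\delta^2T$. Any $\ell+1$ consecutive points $s_t\nu$ with $t\in[T,5T]$ are $\epsilon_0$-dense, where $\epsilon_0=Ch$ if $r=1$ and $\epsilon_0=C\sqrt\delta$ otherwise. In both cases
$$\epsilon_0\le C\sqrt\delta,\qquad h\epsilon_0\le C\delta^3.\tag{5}$$

We now describe the box. For $\mathbf n\in\{\pm e_i:i\in J\}$, let $d_{\mathbf n}=\kappa-\langle\mathbf n,u_J^*\rangle$, and let $d=\min_{\mathbf n}d_{\mathbf n}>0$. Then
$$\langle\mathbf n,w_t\rangle\le d_{\mathbf n},\quad\text{with equality whenever }\langle\mathbf n,p_t\rangle>0.\tag{6}$$
Define
$$\Gamma(a)=\max_{\mathbf n,\theta}\frac{\langle\mathbf n,R(\theta)a\rangle}{d_{\mathbf n}},\qquad\mathcal C=\{\Gamma\le1\}.$$
The function $\Gamma$ is convex, positively homogeneous and invariant under each $R(\theta)$. It satisfies $c\|a\|\le\Gamma(a)\le C\|a\|$, because $\|\mathrm{Re}\,R(\theta)a\|^2$ has mean $\|a\|^2/2$ over $\mathbb T$. By (6), $\Gamma(a_t)\ge1$ at every error, and
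$$\langle U(-s_t)p_t,\,a_t-b\rangle\ge d\,(1-\Gamma(b))\,\|p_t\|_1\qquad(b\in\mathcal C).\tag{7}$$
Write $D_t=(\Gamma(a_t)-1)_+$ and $\Lambda(t,t']=\sum_{t<j\le t'}\|p_j\|_1$.

**Lemma 4.** *On $\mathcal G$, for $3T/2\le t\le9T/2$ we have $D_t\lesssim\delta$, and hence $\|a_t\|\le C$. If also $0\le t'-t\le2T/\ln^2T$, then*
$$\Lambda(t,t']+\|a_{t'}-a_t\|\lesssim\delta+\sqrt{(t'-t)/T}.\tag{8}$$

*Proof.* First let $T\le t\le t'\le5T$, and suppose $\|Z_j-Z_t\|\le\zeta$ on $[t,t']$, where $0<\zeta\le d/4$. Put $\epsilon=\min\{1,2D_t+4\zeta/d\}$ and $b=(1-\epsilon)a_t$. Then $\Gamma(b)\le1-\epsilon/2$ and $\zeta\le d\epsilon/4$. For $\hat a_j=a_j-Z_j+Z_t$, equations (2) and (7) give
$$\|\hat a_{j-1}-b\|^2-\|\hat a_j-b\|^2\ge2\langle U(-s_j)p_j,\hat a_j-b\rangle\ge\tfrac12d\epsilon\|p_j\|_1.$$
Summing, and using $\|\hat a_t-b\|=\epsilon\|a_t\|$, we get
$$\Lambda(t,t']\le C\|a_t\|^2\min\{1,D_t+\zeta\}.\tag{9}$$

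For a converse, take $(\mathbf n,\theta)$ attaining $\Gamma(a_t)$, and choose $j\in[t,t+\ell]$ with $s_j\nu$ within $\epsilon_0$ of $\theta$. The gradient in $\theta$ vanishes at the maximum, so
$$\langle\mathbf n,U(s_j)a_t\rangle/d_{\mathbf n}\ge\Gamma(a_t)-C\delta\|a_t\|.$$
Comparing with (6) at time $j$, and using (2) and Lemma 2,
$$D_t\le C\Lambda(t,t+\ell]+T^{o(1)}\delta.\tag{10}$$

Now fix $t\in[3T/2,9T/2]$. Let $m=\lceil\ln^3T\rceil$, $t_j=t-(m-j)\ell$, and $L_j=\Lambda(t_j,t+\ell]$ for $0\le j\le m+1$. On this whole range $Z$ varies by $\lesssim\delta$. Thus (9) and (10) give $L_0\le C\ln T$ and
$$L_j\le C\ln T\,(L_j-L_{j+1}+\zeta'),\qquad\zeta'\lesssim\delta.$$
Equivalently, $L_{j+1}\le(1-1/(C\ln T))L_j+\zeta'$. Iterating gives $L_m\lesssim\delta$, so $D_t\lesssim\delta$ by (10). Finally, (8) follows from (9), (2) and Lemma 2. □

Define
$$H_{\mathbf n}(w)=\sum_k\langle P_k\mathbf n,\mathrm{Im}\,w\rangle\,l_k\in\mathbb R^r.$$

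**Lemma 5.** *On $\mathcal G$, if $2T\le t\le9T/2$ and $\langle\mathbf n,p_t\rangle>0$, then $\|H_{\mathbf n}(w_t)\|\lesssim\sqrt\delta$. Moreover, $\|p_t\|_1\lesssim h\sqrt\delta$ throughout this range.*

*Proof.* The function $\theta\mapsto\langle\mathbf n,R(\theta)w_t\rangle$ has bounded Hessian. It equals $d_{\mathbf n}$ at $0$ and never exceeds $d_{\mathbf n}(1+D_t)$. Its gradient at $0$, which is $H_{\mathbf n}(w_t)$, therefore has norm at most $C\sqrt{D_t}$. By (3) and (6),
$$\langle\mathbf n,p_t\rangle\le h_t\langle\mathbf n,v_t\rangle=h_t\langle\nu,H_{\mathbf n}(w_t)\rangle\lesssim h\sqrt\delta.\qquad\square$$

## 4. Lower bound

Since each error is small, it suffices to force a constant total size. This needs neither part (b) nor part (c) of Assumption 2.

**Theorem 2.** *Suppose Assumptions 1 and 2(a) hold and $A_J\Sigma A_J^\top\ne0$. Then almost surely $\liminf_T\ln N_T/\ln T\ge\frac12+\frac1{2r+6}$, and the same bound holds for $EN_T$.*

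*Proof.* Let $T=2^j$. By Lemma 1 and Borel–Cantelli, almost surely for all large $j$ the event $\mathcal G$ holds and $V_t\le C\ln j$ on $[T/2,5T]$.

Put $\mu=\lceil\sqrt{\ln j}\rceil$. Starting at time $2T$, take $\mu$ consecutive groups of $\lfloor T/\mu^2\rfloor$ steps, ending at $t'$. Lemmas 2 and 4 give
$$\|B_{t'}-B_{2T}\|+\|a_{t'}-a_{2T}\|\le C_1,$$
with $C_1$ independent of $j$.

Choose a real unit eigenvector $\mathbf e$ of $K$, with frequency $\omega$, such that $\langle\mathbf e,\xi_1\rangle$ has positive variance. The increments of $\langle\mathbf e,M\rangle$ are $h_i\sin(\omega s_{i+1})\langle\mathbf e,\xi_i\rangle$. By (4), their sum over one group has variance of order $\mu^{-2}$. By Berry–Esseen, this sum exceeds $(C_1+1)/\mu$ with probability at least $c$.

Let $E_j$ be the event that this happens in every group. Then $P(E_j)\ge c^\mu=j^{-o(1)}$. On $E_j$, equation (2) forces $\Lambda(2T,t']\ge1$, so Lemma 5 gives $N_{4T}\gtrsim1/(h\sqrt\delta)$.

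The events $E_j$ depend on disjoint samples. The probability that no $E_i$ with $j-\sqrt j\le i\le j$ occurs is therefore at most $\exp(-j^{1/2-o(1)})$, which is summable. Since $N_T$ is nondecreasing, the almost sure bound follows. It implies the bound in expectation. □

## 5. Upper bound

We now use all of Assumption 2, so that $\mathrm{Cov}\,\xi_j=\sigma^2\mathrm{Id}$. Define the clock $\varsigma_t=\frac{\sigma^2}2\sum_{j<t}h_j^2$. Computing in an eigenbasis of $K$ and using (4),
$$\mathrm{Cov}(M_{t'}-M_t)=(\varsigma_{t'}-\varsigma_t)\,\mathrm{Id}+O\big(h\,\mathrm{dist}_{\mathbb T}(s_t\nu,s_{t'}\nu)+h^3(t'-t)\big).\tag{11}$$

Fix $t_0\in[2T,4T]$ and consider the window $[t_0,t_0+\delta T]$. We first show that its errors occupy few short intervals.

**Lemma 6.** *With high probability, the errors in the window are covered by $\lesssim\delta^{-1/2}$ intervals, each of length $\lesssim\delta^2T$.*

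*Proof.* Let $\delta'$, with $\delta\le\delta'\lesssim\delta$, be the deterministic bound on $D_t$ from Lemma 4. Put $\ell'=\lceil\delta'^2T\ln T\rceil$. Let $\pi_1$ be the first error in the window, and let $\pi_{i+1}$ be the first one at or after $\pi_i+\ell'$. These stopping times are infinite when no such error exists.

At a finite $\pi_i$, choose measurably a subgradient $\gamma_i$ of $\Gamma$ at $a_{\pi_i}$. Homogeneity gives $c\le\|\gamma_i\|\le C$. Say that trial $i$ succeeds if $\pi_i=\infty$ or
$$\langle\gamma_i,M_{\pi_i+\ell'}-M_{\pi_i}\rangle\ge2\delta'.$$
By (11) and $h\le\delta^2$, the left side has conditional variance at least $c\delta'^2\ln T$. By Berry–Esseen, each trial succeeds with conditional probability at least $1/4$.

On $\mathcal G$, a success at a finite $\pi_i$ gives
$$1+\delta'\ge\Gamma(a_{\pi_i+\ell'})\ge1+2\delta'-C\Lambda(\pi_i,\pi_i+\ell']-T^{o(1)}\delta^2,$$
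where the last term accounts for $B$. Hence $\Lambda(\pi_i,\pi_i+\ell']\ge c\delta$. These intervals are disjoint, and $\Lambda(t_0,t_0+2\delta T]\lesssim\sqrt\delta$ by (8). So there are at most $m$ such successes, for a deterministic integer $m$ with $\delta^{-1/2}\le m\lesssim\delta^{-1/2}$.

By Azuma's inequality, more than $m$ of the first $8m$ trials succeed, except with probability $e^{-cm}$. Thus $\pi_{8m}=\infty$ with high probability. □

Next we show that, at resolution $\sqrt\delta$, the amplitude has an almost bounded density. We use two known results.

- **Gaussian coupling** (Zaitsev, 1987, with Strassen's theorem). Let $S$ be a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $b$. For every $\lambda>0$, it can be coupled with a centered Gaussian $S'$ of the same covariance so that $P(\|S-S'\|>\lambda)\le C_De^{-\lambda/(C_Db)}$.
- **Reflection.** Let $\mathcal C\subset\mathbb R^D$ be a convex body, $X(0)$ an interior point, and $Y$ a continuous path with $Y(0)=0$. There is a unique continuous path $X=X(0)+Y-Q$ in $\mathcal C$ such that $Q(0)=0$, $Q$ has bounded variation, and $dQ$ lies in the outer normal cone at $X$ (Tanaka, 1979). If $Y$ is a standard Brownian motion, then $X$ is reflecting Brownian motion (Bass & Hsu, 1990). Its density at time $S\le1$ is at most $C_{\mathcal C}S^{-D/2}$ (Davies, 1989, Theorem 2.4.4).

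**Lemma 7.** *On an extended probability space there is a random point $X^\circ\in\mathcal C$ such that $\|a_{t_0}-X^\circ\|\lesssim\sqrt\delta$ with high probability, and*
$$E\Psi(X^\circ)\lesssim\int_{\mathcal C}\Psi+T^{-10}$$
*uniformly over measurable $\Psi:\mathcal C\to[0,1]$.*

*Proof.* **Step 1: a Brownian input.** Choose deterministic times $t_1<\dots<t_m$ such that:

- each $s_{t_j}\nu$ is within $\epsilon_0$ of $0$;
- consecutive gaps lie in $[\ell,2\ell]$;
- $t_m\in[t_0-\ell,t_0]$ and $t_m-t_1\sim T/\ln^2T$.

Shift $\varsigma$, $Z$ and $M$ so that they vanish at $t_1$, and put $S=\varsigma_{t_m}\asymp\ln^{-2}T$.

By (5) and (11), the increment of $M$ over the $j$th gap has covariance $\Delta_j\mathrm{Id}+O(\delta^3)$, where $\Delta_j=\varsigma_{t_{j+1}}-\varsigma_{t_j}$ and $c\delta^2\le\Delta_j\lesssim\delta^2$. The square root of this covariance is within $O(\delta^2)$ of $\sqrt{\Delta_j}\,\mathrm{Id}$.

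Apply the Gaussian coupling independently in each gap, with $\lambda=Ch\ln T$. Rescale the Gaussians to covariance $\Delta_j\mathrm{Id}$, and join them by independent Brownian bridges. This gives a standard Brownian motion $W$ on $[0,S]$.

The differences between the increments of $M$ and $W$ are independent and centered, with bounded second moments. Each has norm $\lesssim\delta^2$ except with probability $T^{-20}$, so truncating at this level changes its mean by $O(T^{-10})$. There are at most $C\delta^{-2}$ gaps. By Hoeffding's inequality, with high probability
$$\max_j\|M_{t_j}-W(\varsigma_{t_j})\|\lesssim\delta.$$

**Step 2: the drift.** Let $b=0$ on the first gap. On the $j$th gap, let $b=(B_{t_j}-B_{t_{j-1}})/\Delta_j$, truncated at norm $C\sqrt{\ln T}$. By Lemma 2, no truncation occurs on $\mathcal G$. Put $Y=W+\int b$.

View $a_t$ and $Z_t$ as right-continuous step functions of the clock. Within a gap, both $Z$ and $W$ vary by $\lesssim\delta$ with high probability. Delaying $B$ by one gap costs $\lesssim\delta^2$. Therefore, with high probability,
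$$\sup_{[0,S]}\|Z-Y\|\lesssim\delta,\qquad\sup_{[0,S]}\|Y\|=o(1).\tag{12}$$
Let $X=X(0)+Y-Q$ be the reflected path in $\mathcal C$ started from the interior point $X(0)=a_{t_1}/(1+D_{t_1}+\delta)$. Set $X^\circ=X(S)$.

**Step 3: comparison.** Work on $\mathcal G$ and (12). By (2), $a=a_{t_1}+Z-\tilde Q$, where $\tilde Q$ has jumps $U(-s_t)p_t$. Its total variation is at most $C$, by (9) and Lemma 4.

The same bound holds for $Q$. Indeed, $\mathcal C$ contains a ball of radius $c$ about $0$, so
$$\tfrac12d\|X-Y\|^2=-\langle X-Y,dQ\rangle\le-(c-\|Y\|)\,d|Q|.$$

Now $\Xi=a-X-(Z-Y)$ satisfies $d\Xi=dQ-d\tilde Q$ and $\|\Xi(0)\|\lesssim\delta$. By (7), $\langle a-X,d\tilde Q\rangle\ge0$. By normality, $\langle a-X,dQ\rangle\le\mathrm{dist}(a,\mathcal C)\,d|Q|$, and $\mathrm{dist}(a,\mathcal C)\lesssim\delta$ by Lemma 4. Using right-continuous values at the jumps, and then (12),
$$\|\Xi(S)\|^2\le\|\Xi(0)\|^2+2\int\langle\Xi,dQ-d\tilde Q\rangle\lesssim\delta.$$
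With (8) and (12), this proves $\|a_{t_0}-X^\circ\|\lesssim\sqrt\delta$.

**Step 4: the density.** Use the filtration that reveals $W$ continuously, and reveals the samples $z_i$ with $i<t_j$ at clock time $\varsigma_{t_j}$. In it, $W$ is a Brownian motion, $b$ is adapted, and $X(0)$ is known initially.

We have $\int_0^S\|b\|^2\le C/\ln T$. By Girsanov's theorem, $Y$ is a Brownian motion under a measure $P'$ with
$$\frac{dP}{dP'}=\exp\Big(\int\langle b,dW\rangle+\frac12\int\|b\|^2\Big).$$
By the exponential martingale inequality, this ratio is at most a constant with high $P$-probability. Under $P'$, the density of $X^\circ$ is at most $CS^{-|J|}\lesssim1$. The claim follows. □

**Theorem 3.** *Under Assumptions 1 and 2, $EN_T\le T^{\frac12+\frac1{2r+6}+o(1)}$, and almost surely $\limsup_T\ln N_T/\ln T\le\frac12+\frac1{2r+6}$.*

*Proof.* Let
$$\mathcal E=\bigcup_{\mathbf n}\{w:\langle\mathbf n,w\rangle=d_{\mathbf n},\ H_{\mathbf n}(w)=0\}.$$
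The nonzero vectors $P_k\mathbf n$ are orthogonal, and by Assumption 2(b) the corresponding $l_k$ span $\mathbb R^r$. So $H_{\mathbf n}$ has rank $r$. It depends only on $\mathrm{Im}\,w$, whereas $\langle\mathbf n,w\rangle$ depends only on $\mathrm{Re}\,w$. Thus $\mathcal E$ is a finite union of affine subspaces of codimension $r+1$.

Work on the high-probability events above, and let $t$ be an error in the window. Lemma 5 and (6) give $\mathrm{dist}(w_t,\mathcal E)\lesssim\sqrt\delta$. Lemma 7 and (8) give $\|a_t-X^\circ\|\lesssim\sqrt\delta$. Hence, for a deterministic $\epsilon\lesssim\sqrt\delta$,
$$\mathrm{dist}(R(s\nu)X^\circ,\mathcal E)\le\epsilon\qquad\text{for all }s\in[s_t,s_{t+1}].$$
Each error thus contributes $s$-time at least $ch$ during which this inequality holds. Define
$$\Psi(a)=\big|\{\theta:\mathrm{dist}(R(\theta)a,\mathcal E)\le\epsilon+C\sqrt\delta\}\big|.$$
Each interval from Lemma 6 has $s$-length $\lesssim\tau$. By Lemma 3, it contains $\lesssim(\tau/h)\Psi(X^\circ)$ errors.

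Every $R(\theta)$ preserves volume and $\mathcal C$, so Fubini's theorem gives
$$\int_{\mathcal C}\Psi=\mathrm{vol}\{w\in\mathcal C:\mathrm{dist}(w,\mathcal E)\le\epsilon+C\sqrt\delta\}\lesssim\delta^{(r+1)/2}.$$
The exceptional events contribute $O(T^{-9})$ errors in expectation. By Lemmas 6 and 7, the expected number of errors in the window is therefore
$$\lesssim\delta^{-1/2}\cdot\frac{\delta^{-(r-1)/2}}h\cdot\delta^{(r+1)/2}=\frac{\sqrt\delta}h.$$
The range $[2T,4T]$ is covered by $O(1/\delta)$ windows, so $E(N_{4T}-N_{2T})\lesssim1/(h\sqrt\delta)$. Summing over dyadic $T$ gives the bound in expectation. Markov's inequality and Borel–Cantelli along powers of two give the almost sure bound. □

Theorems 2 and 3 together prove Theorem 1.

## 6. Examples

In the fused Lasso, $(Ax)_i=x_{i+1}-x_i$. A maximal constant piece of $x^*$ with $n\ge2$ entries gives a block $J$ of $n-1$ differences. An error is then a spurious change point inside that piece. The frequencies are those of a harmonic chain, whose rational relations were studied by Hemmer (1959).

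**Corollary 1.** *Suppose Assumptions 1 and 2(c) hold for the fused Lasso, and $n\ge3$ is odd and squarefree. Then, almost surely and in expectation,*
$$N_T=T^{\frac12+\frac1{2\varphi(n)+6}+o(1)}.$$

*Proof.* The matrix $K$ is tridiagonal with entries $-1,2,-1$. Its frequencies are $\omega_k=2\sin\frac{k\pi}{2n}$ for $0<k<n$, with eigenvectors $(\sin\frac{jk\pi}n)_{0<j<n}$. They are algebraic, so Assumption 2(a) holds.

Let $\zeta=e^{2\pi\mathrm i/(4n)}$. All $\omega_k$ lie in the real subfield of $\mathbb Q(\zeta)$, which has degree $\varphi(n)$. Hence $r\le\varphi(n)$. When $\gcd(k,n)=1$, the $k$th eigenvector has no zero entry. So both $r=\varphi(n)$ and Assumption 2(b) follow once these $\varphi(n)$ frequencies are shown to be independent.

Write $\zeta=\mathrm i^a\mu$, with $a$ odd and $\mu$ a primitive $n$th root of unity. Then $\mathrm i\omega_k=\zeta^k-\zeta^{-k}$ equals $\pm(\mu^k-\mu^{-k})$ for even $k$, and $\pm\mathrm i(\mu^k+\mu^{-k})$ for odd $k$. Since $k$ and $n-k$ have opposite parity, the $\mathbb Q(\mathrm i)$-span of these frequencies contains every primitive $n$th root of unity.

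For squarefree $n$, the primitive roots span $\mathbb Q(\mu)$: this is clear for primes and passes to products. So our $\varphi(n)$ frequencies span $\mathbb Q(\zeta)$ over $\mathbb Q(\mathrm i)$. That space has dimension $\varphi(n)$, so they are independent. □

| Length $n$ | 3 | 5 | 7 | 11 | 13 | 15 | 17 |
|---|---|---|---|---|---|---|---|
| Exponent of $N_T$ | 3/5 | 4/7 | 5/9 | 7/13 | 8/15 | 6/11 | 10/19 |

For a second example, let $f(x,z)=\frac12\|x-z\|^2$, where $z$ is bounded and centered with identity covariance. Let $\mathcal X$ be a ball about $0$, let $A$ have $m\ge2$ independent rows, and take $J=I$. Then $x^*=0$ and $u^*=0$ for every such $A$.

Theorem 1 gives the exponent $\frac12+\frac1{2m+6}$ for almost every $A$. It gives $\frac58$ on the dense set of matrices with rational singular values. The exponent is therefore nowhere continuous in $A$, although the solution never changes.

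This example also shows that Assumption 2(b) cannot simply be dropped. For $A=\mathrm{diag}(1,\sqrt2)$ we have $r=2$. However, each row is itself a block of rank one, so the exponent is $\frac58$ rather than $\frac35$.

## 7. Conclusion

We found the exact exponent of the number of support errors of OPG-ADMM, under the parameters that give its fast rate. The fraction of wrong supports tends to zero, but the errors never stop, and their frequency is set by the rational rank of the singular values of $A_J$. The result concerns the algorithm's own iterate $y_t$. By Lemma 1, separately thresholding $Ax_t$ at level $t^{-1/4}$ removes all but finitely many errors.

Our analysis leaves the factor $T^{o(1)}$ undetermined. The upper bound also uses isotropic noise to obtain a reflecting Brownian motion with bounded density. For other noise covariances, and for blocks that violate Assumption 2(b) and do not split into blocks satisfying it, we have proved only the lower bound.
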